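# FROM ONE CONE TO THE WHOLE SUPPORT: A SHORT PROOF OF PARETO REPORT RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inference after Pareto selection requires the set of values of a statistic at which the same shortlist would be reported. Anonymous (2027) proved that, for $s$ reported candidates among $K$, this set is determined by $s(K-1)$ dominance intervals, can have $(s-1)(K-s)+1$ components, and carries an exact truncated-normal law. We give a shorter, self-contained proof of the whole theorem. The main change is in the lower bound. We choose a line on which the support is exactly $\bigcup_{n=0}^{(s-1)(K-s)}[n,n+1/2]$, which follows because $m$ consecutive integers contain every residue modulo $m$. The reconstruction formula follows from one observation about undominated labels, and the interval property follows from convexity. Ties and endpoints need no separate treatment.

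## 1 INTRODUCTION

A Pareto shortlist computed from noisy scores is itself random. One way to account for this is to condition on the shortlist. In a Gaussian model, conditioning also on a nuisance statistic confines the scores to a line. The remaining task is to find the *support*: the part of the line that produces the observed shortlist.

Theorem 1 of Anonymous (2027), which we call the source paper, describes this support. Its proof is elementary, but two steps require bookkeeping. To obtain intervals, it passes from weak comparisons to strict dominance and accounts for persistent ties, isolated roots and singleton events. To obtain many components, it removes a doubly indexed family of gaps from an enclosing interval. It then checks their separation within blocks, between blocks and at the two ends.

Both steps can be avoided. Strict dominance is already a convex condition on a difference of score vectors. For the lower bound, we slide equally spaced points through periodically spaced intervals, as the source paper does, but make the points fill exactly one period. Membership in the support then splits into one condition on the integer part of the parameter and one on its fractional part.

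The simplifications are:

1. **A lower bound read from a formula.** The support consists of equal intervals at consecutive integers, so there are no gaps to enumerate or compare.
2. **No exceptional points.** Each dominance relation holds on an exact interval. The source theorem's allowance for finitely many endpoints is unnecessary.
3. **One argument for both directions of reconstruction.** Every set containing the Pareto front leaves exactly the front undominated. Both implications follow from this fact.

## 2 PARETO REPORTS AND THE GAUSSIAN MODEL

A score table $S\in\mathbb R^{K\times d}$ has one row $S_i$ for each label $i\in[K]=\{1,\dots,K\}$. Put

$$C=\Big\{x\in\mathbb R^d:\ x_1\ge0,\ \dots,\ x_d\ge0,\ \ \textstyle\sum_c x_c>0\Big\}.$$

Label $j$ *dominates* $i$, written $j\succ i$, if $S_j-S_i\in C$. This is the usual rule: $j$ is at least as good in every objective and better in one. Dominance is transitive because $C$ is closed under addition. The front $\widehat{\mathcal P}(S)$ is the set of labels with no dominator. Equal rows are allowed.

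**Gaussian model.** Let $T$ be a vector of estimates, and suppose that $X=(\operatorname{vec}S,T)$ is Gaussian with known, possibly singular, covariance. Fix a nonempty report $P\subseteq[K]$ and a direction $\eta$, which may depend on $P$. Let $U=\eta^\top T$ have mean $\nu$ and variance $\sigma^2>0$, and set

$$\rho=\operatorname{Cov}(X,U)/\sigma^2,\qquad Z=X-\rho U.$$

**The line and its support.** For fixed $z$, let $S(u)$ be the score table contained in $z+\rho u$. It is an affine function of $u$. Define

$$D_{p\to i}=\{u:S_p(u)-S_i(u)\in C\},\qquad R_i^P=\bigcup_{p\in P\setminus\{i\}}D_{p\to i},$$

$$\mathcal E_P(z)=\{u:\widehat{\mathcal P}(S(u))=P\}.$$

These definitions apply to any affine line of tables, in which case we write $\mathcal E_P$. An *interval* is a convex subset of $\mathbb R$, so it may be empty, a point or unbounded. We write $\mathrm{TN}(\nu,\sigma^2;E)$ for $\mathcal N(\nu,\sigma^2)$ conditioned to lie in $E$.

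## 3 FROM THE DOMINANCE CONE TO THE SELECTIVE SUPPORT

**The theorem.** The following is Theorem 1 of the source paper, with the endpoint qualification removed from part (b).

**Theorem 1** (Reconstruction, output size and conditional law)**.** *Fix $z$ and a nonempty $P\subseteq[K]$, and let $s=|P|$.*

*(a) The support is determined by $s(K-1)$ directed relations through the pointwise identity*

$$\mathcal E_P(z)=\bigcap_{i\in P}(R_i^P)^c\ \cap\ \bigcap_{i\notin P}R_i^P.\tag{1}$$

*(b) Every $D_{p\to i}$ is an interval, and $\mathcal E_P(z)$ is a finite union of intervals.*

*(c) For all $K>s\ge2$, some affine line with $d=2$ and some report of size $s$ have a support with exactly $(s-1)(K-s)+1$ components, all of positive length.*

*(d) In the Gaussian model, when $\mathcal E_P(z)$ has positive $\mathcal N(\nu,\sigma^2)$ mass,*

$$U\mid\{Z=z,\ \widehat{\mathcal P}(S)=P\}\ \sim\ \mathrm{TN}\big(\nu,\sigma^2;\mathcal E_P(z)\big).$$

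The complete proof is in Appendices A.1–A.3. Its only outside ingredients are Fubini's theorem and the independence of uncorrelated, jointly Gaussian vectors.

**An evenly spaced support.** For part (c), put $m=K-s$ and fix $0<\varepsilon<1$. Give the reported and omitted candidates, respectively, the scores

$$a_p(u)=\big(u-pm,\ (p+1)m-\varepsilon-u\big)\quad(0\le p<s),\qquad b_i=(-i,i)\quad(0\le i<m).\tag{2}$$

We show that

$$\mathcal E_P=\bigcup_{n=0}^{(s-1)m}[\,n,\ n+1-\varepsilon\,].\tag{3}$$

For example, take $s=3$, $m=2$ and $\varepsilon=1/2$. The report is $P$ when both $u$ and $u+1$ lie in $[0,1.5]\cup[2,3.5]\cup[4,5.5]$. This happens on the five intervals $[0,0.5],[1,1.5],\dots,[4,4.5]$.

The gaps in (3) have positive length, so the count does not depend on an endpoint convention. For $2\le s\le K/2$ it exceeds $Ks/4$, which gives the source paper's $\Omega(Ks)$ bound on explicit output.

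**The count is extremal.** In (2), no reported candidate ever dominates another. The following by-product shows that no line with this property has more components. It is not used in proving Theorem 1.

**Proposition 1** (Component bound)**.** *On any affine line, in any dimension, let $r$ be the number of nonempty sets $D_{p\to q}$ with $p,q\in P$. Then $\mathcal E_P$ has at most $(s-1)(K-s)+1+r$ components.*

Appendix A.4 proves this bound. Appendix A.5 checks that (2), like the source paper's example, arises from inference on a reported coordinate and can have Gaussian mass above $0.48$.

## 4 RELATED WORK

**Selection-aware inference.** The theorem is due to Anonymous (2027), whose proof is the only earlier proof of the full statement that we know. Conditioning a Gaussian vector to a line is standard (Lee et al., 2016; Fithian et al., 2014). Part (d) uses that argument, as does the source paper.

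**Dominance and stable sets.** Describing dominance by a cone is classical (Yu, 1974). Part (a) says that the front is the unique stable set, or kernel, of the dominance relation. Existence and uniqueness for finite acyclic relations go back to von Neumann & Morgenstern (1944); see Richardson (1946). Calafiore (2026, Proposition 5.3) uses a close relative of our observation in Appendix A.2: a subsample containing all maximal points dominates the remaining points and has the same maximal points. Finding undominated points by a monotone score is familiar from skyline computation (Chomicki et al., 2003).

**Points sliding through intervals.** Placing reported and omitted candidates on two parallel antidiagonals in relative motion is the source paper's idea. Our contribution is the spacing that yields (3) and the residue argument that proves it. The underlying correspondence between planar dominance and interval containment is due to Dushnik & Miller (1941). Barequet & Har-Peled (2001) studied the complexity of deciding whether a point set can be translated into a union of intervals.

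## 5 DISCUSSION AND CONCLUSION

**What the proof saves.** Table 1 compares the two arguments. The substantial savings are in (b) and (c). Part (a) is a compact form of a classical argument, and part (d) is unchanged in substance.

Table 1: The steps of the two proofs.

| Part | Source paper | This paper |
|---|---|---|
| (a) | A chain argument and a separate converse | One observation, applied twice |
| (b) | Weak half-lines, followed by persistent ties, roots and singletons | An affine preimage of a convex set |
| (c) | An envelope, a doubly indexed gap family and three separation checks | Integer and fractional parts |
| (d) | Independence, with null endpoints discarded | Independence, on the exact support |

**Scope and limitations.** We reprove the source paper's Theorem 1 under its own hypotheses. Its sweep algorithm, carving construction and non-Gaussian approximation bounds are separate results, which we do not revisit.

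**Conclusion.** The structure of the support follows from three properties of $C$: it is convex, it is closed under addition, and its elements have positive coordinate sum. The lower bound needs only a complete set of residues in addition.

## A PROOFS

### A.1 THE CONDITIONAL LAW: PART (d)

The pair $(Z,U)$ is jointly Gaussian and $\operatorname{Cov}(Z,U)=\operatorname{Cov}(X,U)-\rho\sigma^2=0$. Hence $Z$ and $U$ are independent, whether or not the covariance is singular. Since $X=Z+\rho U$, the selection event is $\{U\in\mathcal E_P(Z)\}$. With $\gamma=\mathcal N(\nu,\sigma^2)$, Fubini's theorem gives, for Borel sets $A$ and $B$,

$$\mathbb P\big(U\in A,\ Z\in B,\ \widehat{\mathcal P}(S)=P\big)=\int_B\gamma\big(A\cap\mathcal E_P(z)\big)\,\mathbb P(Z\in dz).$$

Comparison with the case $A=\mathbb R$ identifies the conditional law as $\gamma(A\cap\mathcal E_P(z))/\gamma(\mathcal E_P(z))$. □

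### A.2 RECONSTRUCTION AND INTERVALS: PARTS (a) AND (b)

Fix $u$ and let $F$ be the front of $S(u)$. For $A\subseteq[K]$, let $N(A)$ be the set of labels in $[K]$ that no member of $A$ dominates. We always have $N(A)\supseteq F$, and we claim that

$$A\supseteq F\quad\Longrightarrow\quad N(A)=F.\tag{4}$$

Given $i\notin F$, choose a dominator $j$ of $i$ with the largest score sum. A dominator of $j$ would dominate $i$ and have a larger sum. Thus $j\in F\subseteq A$ and $i\notin N(A)$, proving (4).

If $P=F$, then (4) gives $N(P)=P$. If $N(P)=P$, then $P\supseteq F$, and (4) gives $P=F$. Since $i\in N(P)$ means $u\notin R_i^P$, this equivalence is (1). It involves one relation for each $p\in P$ and $i\ne p$, which makes $s(K-1)$ in all.

The set $C$ is an intersection of half-spaces, so it is convex. Its preimage $D_{p\to i}$ under an affine map is therefore an interval. Finite unions of intervals are closed under complements and finite intersections, so (1) gives (b). □

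### A.3 THE OUTPUT LOWER BOUND: PART (c)

Use the scores (2), with $P$ the labels of the $a_p$. All the $a_p$ have coordinate sum $m-\varepsilon$, so none dominates another. The difference

$$a_p(u)-b_i=\big((u+i)-pm,\ \ (p+1)m-\varepsilon-(u+i)\big)$$

has sum $m-\varepsilon>0$, so it lies in $C$ exactly when both entries are nonnegative. By (a), $u\in\mathcal E_P$ if and only if all of $u,u+1,\dots,u+m-1$ lie in

$$J=\bigcup_{p=0}^{s-1}[\,pm,\ (p+1)m-\varepsilon\,].$$

The set $J$ is obtained from $[0,sm)$ by deleting the numbers whose integer part is $-1$ modulo $m$ and whose fractional part exceeds $1-\varepsilon$.

Write $u=n+t$ with $n\in\mathbb Z$ and $0\le t<1$. The $m$ points all lie in $[0,sm)$ exactly when $0\le n\le(s-1)m$. They share the fractional part $t$, and one of their $m$ consecutive integer parts is $-1$ modulo $m$. Hence they all escape deletion exactly when $t\le1-\varepsilon$. This proves (3), whose $(s-1)(K-s)+1$ closed intervals are disjoint and have positive length. □

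This completes the proof of Theorem 1.

### A.4 PROOF OF PROPOSITION 1

For $i\notin P$, the set $R_i^P$ is a union of $s$ intervals, so it equals its convex hull with at most $s-1$ intervals deleted. The intersection of these hulls is an interval, taken to be $\mathbb R$ if $P=[K]$. By (1), $\mathcal E_P$ is obtained from it by at most $(s-1)(K-s)+r$ deletions of intervals. Deleting a nonempty interval can split only a component that contains it, so each deletion adds at most one component. □

### A.5 GAUSSIAN REALIZATION OF THE EXAMPLE

We apply the source paper's realization argument to (2). Call that table $L(u)$, and note that the first score of $a_0(u)$ is $u$. Take $U\sim\mathcal N(\nu,\sigma^2)$. Let $W$ be a table independent of $U$, with zero in that position and independent standard normal entries elsewhere. Put $S=L(U)+W$ and $T=\operatorname{vec}S$.

Then $U$ is a coordinate of a reported candidate. The covariance of $T$ is positive definite, because $T$ is an invertible affine function of $U$ and the random entries of $W$. The score part of $\rho$ is the slope of $L$, and the score part of $Z$ is $L(0)+W$. The inferential line at $W=0$ is therefore $L$.

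Choose $\nu$ and $\sigma$ so that the convex hull of (3) is $[\nu-\sigma,\nu+\sigma]$. The gaps occupy less than a fraction $\varepsilon$ of this interval, and the density is at most $1/(\sigma\sqrt{2\pi})$. With $\Phi$ the standard normal distribution function, the support thus has mass greater than $2\Phi(1)-1-2\varepsilon/\sqrt{2\pi}$. This exceeds $0.48$ when $\varepsilon=1/4$. □
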